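# A Short Proof of the Consistency of Non-Gaussian Component Analysis

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Non-Gaussian components, empirical whitening, self-normalized inequalities.

**Abstract**

Non-Gaussian Component Analysis (NGCA) turns test functions into vectors that lie close to an unknown subspace. The main theorem of Blanchard, Kawanabe, Sugiyama, Spokoiny and Müller bounds the distance of these vectors to the subspace, uniformly over a finite family of functions, when the data are whitened by their own empirical covariance. This article gives a short, self-contained proof of that theorem. A single application of Markov's inequality, used over a grid of parameters, controls both the covariance matrix and the estimated vectors, and no variance has to be estimated. A single deterministic inequality accounts for every effect of the whitening. The argument gives explicit constants and needs only eight moments where the original assumes Gaussian tails.

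## 1 Introduction

### 1.1 Setting and earlier work

Let $X_1,\dots,X_n$ be independent observations of a random vector in $\mathbb R^d$ whose law departs from a Gaussian only along an unknown subspace. The NGCA method of Blanchard et al. [2006] whitens the observations and then averages $yh(y)-\nabla h(y)$ over them, for many test functions $h$. The main theorem of that paper (Theorem 3.2 in the preprint, whose numbering we use) places all these averages within a distance of order $\sqrt{\log(n)/n}$ of the subspace. Two features make the theorem delicate: the whitening depends on the data, and the bound involves the *empirical* variance attached to each $h$.

The original proof first treats exact whitening, by truncation, Bernstein's inequality for the mean and McDiarmid's inequality for the variance. It then bounds the covariance error using Laplace transforms and a covering of the unit ball, and passes to inverse square roots through a matrix power series. Finally, it compares the empirical variances under the two whitenings by expanding them over pairs of observations.

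We know of no other proof. Later analyses concern different estimators, based on convex programming [Diederichs et al., 2009, 2011], log-density gradients [Sasaki et al., 2016], reweighted PCA [Tan and Vershynin, 2017] or entropy [Goyal and Shetty, 2018]. The original argument could be abridged by quoting an empirical Bernstein inequality [Maurer and Pontil, 2009] after truncation, together with a covariance bound [Bunea and Xiao, 2012]. That would move the work into the references. Our aim is to remove it, and the only probability inequalities we take for granted are those of Markov and Chebyshev.

### 1.2 Presentation of the method

The proof rests on two observations. Both come from the fact that the empirically whitened sample has second moment matrix *exactly* equal to the identity.

First, the empirical variances in the theorem are bounded deterministically. A union bound over $n$ additional events therefore costs only a multiple of $\sqrt{d\log(n)/n}$, a term the theorem already contains. We can thus use Chernoff's method with the observed squares in the exponent, and choose its parameter *after seeing the data*. The empirical variance then appears directly, with the required factor 2.

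Second, the root mean square distance between the two whitened samples equals the Frobenius norm of one matrix, which is bounded entry by entry by the relative covariance error. Sample means and standard deviations are both 1-Lipschitz for this distance, so they are handled together.

The underlying devices are known. Placing observed squares in the exponent is the principle of self-normalization [de la Peña et al., 2009]. Our inequality (5) is a quartic variant of a cubic inequality of Fan et al. [2015]; see also Howard et al. [2020]. The closest recent work is Ramdas and Martinez-Taboada [2026], who use the cubic inequality to obtain empirical Bernstein bounds for unbounded variables. Tuning over a grid is standard [see e.g. Banerjee and Alquier, 2026]. Comparing matrix entries in two eigenbases is the usual route to Frobenius perturbation bounds such as that of Kittaneh [1985]. Our contribution is the reduction of the NGCA theorem to these elementary steps.

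Section 2 recalls the model, Section 3 states the bounds, and Section 4 concludes. Appendix A contains the entire proof. Appendix B, which that proof does not use, treats exact whitening.

## 2 Theoretical framework

### 2.1 Main model

The vector $X$ has finite second moments and a density

$$p(x)=g(Tx)\,\phi_\Gamma(x), \tag{1}$$

where $T:\mathbb R^d\to\mathbb R^m$ is linear, $g$ is measurable and $\phi_\Gamma$ is the $\mathcal N(0,\Gamma)$ density. The target is the *non-Gaussian subspace* $\mathcal I=(\ker T)^\perp$. As in the original theorem, "covariance" refers to the uncentered matrices

$$\Sigma=\mathbb E[XX^\top],\qquad \widehat\Sigma=\frac1n\sum_{i=1}^nX_iX_i^\top .$$

Put $Y=\Sigma^{-1/2}X$ and $\mathcal J=\Sigma^{1/2}\mathcal I$. The exactly and empirically whitened observations are $Y_i=\Sigma^{-1/2}X_i$ and $\widehat Y_i=\widehat\Sigma^{-1/2}X_i$.

### 2.2 Key identity

For a $C^1$ function $h:\mathbb R^d\to\mathbb R$, write $\widetilde h(y)=yh(y)-\nabla h(y)$. The next statement is Proposition 2.2 of Blanchard et al. [2006], a form of Gaussian integration by parts [Stein, 1981]. We reprove it without any smoothness assumption on $g$.

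**Proposition 2.1** *Under (1), if $\nabla h$ is bounded, then $\beta(h):=\mathbb E[\widetilde h(Y)]$ belongs to $\mathcal J$.*

## 3 Theoretical bounds on the estimation error

Boldface denotes a sample $\mathbf z=(z_1,\dots,z_n)$ in a Euclidean space, and functions act on samples term by term. Set

$$\overline{\mathbf z}=\frac1n\sum_i z_i,\qquad \|\mathbf z\|_n^2=\frac1n\sum_i\|z_i\|^2,\qquad \operatorname{sd}(\mathbf z)^2=\frac1n\sum_i\|z_i-\overline{\mathbf z}\|^2 .$$

Both $\|\overline{\mathbf z}\|$ and $\operatorname{sd}(\mathbf z)$ are seminorms in $\mathbf z$, and they are dominated by $\|\mathbf z\|_n$ because

$$\|\overline{\mathbf z}\|^2+\operatorname{sd}(\mathbf z)^2=\|\mathbf z\|_n^2 . \tag{2}$$

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{Frob}$ the Frobenius norm. The quantities computed by NGCA are

$$\widehat\beta(h)=\overline{\widetilde h(\widehat{\mathbf Y})},\qquad \widehat\sigma(h)=\operatorname{sd}\big(\widetilde h(\widehat{\mathbf Y})\big),\qquad \widehat\gamma(h)=\widehat\Sigma^{-1/2}\widehat\beta(h).$$

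### 3.1 Deviations of empirical averages

All the probability in the argument is contained in the following lemma.

**Lemma 3.1** *Let $f_1,\dots,f_N:\mathbb R^d\to\mathbb R^D$ be measurable, with $\|f_k\|\le F$ for all $k$ and $\mathbb E[F(X)^4]\le b^4$, where $b>0$. Let $n\ge3$, $0<\eta<1$ and $s=n^{-1}\log(nND/\eta)$. With probability at least $1-\frac1n-2\eta$, every $k$ satisfies $\operatorname{sd}(f_k(\mathbf X))\le\sqrt2\,b$ and*

$$\big\|\overline{f_k(\mathbf X)}-\mathbb E[f_k(X)]\big\|\le 2\operatorname{sd}(f_k(\mathbf X))\sqrt s+30\,b\sqrt D\,s^{3/4}.$$

### 3.2 Effect of the empirical whitening

The second lemma is deterministic. Define

$$\Delta=\|I_d-\Sigma^{-1}\widehat\Sigma\|_{Frob},\qquad R=I_d-\Sigma^{-1/2}\widehat\Sigma^{1/2}.$$

**Lemma 3.2** *If $\Delta<1$, then $\widehat\Sigma$ is invertible and $\|\widehat{\mathbf Y}-\mathbf Y\|_n=\|R\|_{Frob}\le\Delta$.*

### 3.3 Consistency

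**Theorem 3.3** *Let $X$ follow (1), let $h_1,\dots,h_L$ be $C^1$ functions, and suppose that, for positive constants $a,K,B,M$:*

*(i) $\mathbb E\|X\|^8\le a^8$;*

*(ii) $\|\Sigma^{-1}\|\le K^2$;*

*(iii) $|h_k|\le B$ and $\|\nabla h_k\|\le B$ for every $k$;*

*(iv) every $\widetilde h_k$ is $M$-Lipschitz.*

*Put $\rho=Ka$, $C_1=5\rho^2(3M+4B)+4B$ and $C_2=M+30B(1+\rho)\sqrt d$. There is $n_0=n_0(d,\rho)$ such that the following holds for all $n\ge n_0$ and $0<\delta<1$. With probability at least $1-\frac4n-2\delta$, simultaneously for all $k$,*

$$\operatorname{dist}(\widehat\beta(h_k),\mathcal J)\le\varepsilon_k\qquad\text{and}\qquad\operatorname{dist}(\widehat\gamma(h_k),\mathcal I)\le K\varepsilon_k,$$

*where*

$$\varepsilon_k=C_1\sqrt{\frac{d\log n}{n}}+2\sqrt{\widehat\sigma^2(h_k)\frac{\log(L\delta^{-1})+\log d}{n}}+C_2\left(\frac{\log(nLd\,\delta^{-1})}{n}\right)^{3/4}. \tag{3}$$

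**Comments.**

1. This contains Theorem 3.2 of Blanchard et al. [2006] at full strength. That theorem assumes $\mathbb E\exp(\lambda_0\|X\|^2)=a_0<\infty$, which gives (i) with $a^8=24a_0\lambda_0^{-4}$. Thus $C_1$ and $KC_1$ depend only on $(\lambda_0,a_0,B,K,M)$, as required there. Its confidence level is $1-\frac4n-4\delta$, so only $\delta<\frac14$ matters. In that range $\log(L\delta^{-1})>1$, and hence
$$\left(\frac{\log(nLd\,\delta^{-1})}{n}\right)^{3/4}\le(1+\log d)\,\frac{\log(nL\delta^{-1})\log(L\delta^{-1})}{n^{3/4}} .$$
The right side is the original remainder, whose constant is allowed to depend on $d$. The first two terms of (3) are those of the original bound.

2. Blanchard et al. note that their tail assumption is restrictive and raise the question of weakening it. Condition (i) allows polynomial tails, with no change to the estimator or the rate.

3. As in the original statement, the moment parameters carry an implicit dependence on the dimension, since $d=\mathbb E\|Y\|^2\le\rho^2$. The proof does not exploit this.

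## 4 Conclusion

The NGCA consistency theorem follows from integration by parts and two scalar inequalities: $e^{x-x^2}\le1+x+x^4$ for the sampling error, and $|1-\sqrt r|\le|1-r|$ for the whitening. Truncation, concentration of the variance, covering of the ball and matrix power series are all unnecessary. Exponential moments of the data are unnecessary as well.

## A Proofs of the theorems

### A.1 Proof of Proposition 2.1

The density of $Y$ is proportional to $g(T\Sigma^{1/2}y)\,e^{-y^\top Ay/2}$, where $A=\Sigma^{1/2}\Gamma^{-1}\Sigma^{1/2}$. Let $u\in\mathcal J^\perp=\ker(T\Sigma^{1/2})$. The first factor is constant on every line parallel to $u$. Integrating the Gaussian factor by parts along these lines gives

$$\mathbb E\langle u,\nabla f(Y)\rangle=\mathbb E\big[\langle Au,Y\rangle f(Y)\big] \tag{4}$$

for every $C^1$ function $f$ with bounded gradient. Fubini's theorem applies because $f$ grows at most linearly and $\mathbb E\|Y\|^2<\infty$.

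Since $\mathbb E[YY^\top]=I_d$, taking the coordinate functions for $f$ shows that $u=Au$. Taking $f=h$ then gives $\langle u,\beta(h)\rangle=0$. ∎

### A.2 Proof of Lemma 3.1

For all real $x$,

$$e^{x-x^2}\le1+x+x^4 . \tag{5}$$

Indeed, on $[-\frac12,\infty)$ the function $\log(1+x)-x+x^2$ has derivative $x(1+2x)/(1+x)$, so its minimum is its value $0$ at the origin. For $x<-\frac12$, the left side of (5) is below $e^{-3/4}<\frac12$, while the right side equals $\frac12+(x^2-\frac12)^2+(x+\frac12)^2$.

Rescale so that $b=\frac12$. Let $\xi$ be any of the $ND$ coordinates of the vectors $f_k(X)-\mathbb E[f_k(X)]$, so that $\mathbb E\xi=0$ and $\mathbb E\xi^4\le(2b)^4=1$. Let $\boldsymbol\xi$ be the corresponding sample and put $v=\|\boldsymbol\xi\|_n^2$.

By (5), $\mathbb E\,e^{\lambda\xi-\lambda^2\xi^2}\le e^{\lambda^4}$ for all real $\lambda$. Independence and Markov's inequality give

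$$\mathbb P\big[\lambda\overline{\boldsymbol\xi}>s+\lambda^2v+\lambda^4\big]\le e^{-ns}=\frac{\eta}{nND}.$$

Take the union over $\lambda=\pm1,\pm\frac12,\dots,\pm\frac1n$ and over all $\xi$. Outside an event of probability at most $2\eta$,

$$|\overline{\boldsymbol\xi}|\le js+\frac vj+\frac1{j^3}\qquad\text{for all }\xi\text{ and all }j=1,\dots,n. \tag{6}$$

By Chebyshev's inequality, $\|F(\mathbf X)\|_n^2\le2b^2$ outside an event of probability at most $1/n$. Discard both events. Then $\operatorname{sd}(f_k(\mathbf X))\le\sqrt2\,b$ for all $k$, and $v\le(\sqrt2\,b+b)^2\le2$ for all $\xi$.

Suppose $s\le1$ and choose $j=\big\lceil\max(\sqrt{v/s},\,s^{-1/4})\big\rceil$. This is at most $n$, since $v\le2$ and $s\ge1/n$. The three terms of (6) are at most $\sqrt{vs}+s^{3/4}+s$, $\sqrt{vs}$ and $s^{3/4}$ respectively, so

$$|\overline{\boldsymbol\xi}|\le2\sqrt{vs}+3s^{3/4}\le6\sqrt s .$$

By (2), it follows that $\sqrt v\le\operatorname{sd}(\boldsymbol\xi)+6\sqrt s$. Substituting this in the middle expression yields

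$$|\overline{\boldsymbol\xi}|\le2\operatorname{sd}(\boldsymbol\xi)\sqrt s+15s^{3/4}.$$

This also holds when $s>1$, because $|\overline{\boldsymbol\xi}|\le\sqrt v\le\sqrt2$. Taking the Euclidean norm over the $D$ coordinates of $f_k$ completes the proof. ∎

### A.3 Proof of Lemma 3.2

Since $\Delta<1$, the matrix $\Sigma^{-1}\widehat\Sigma$ is invertible, and so is $\widehat\Sigma$. We have $\widehat Y_i-Y_i=R\widehat Y_i$ and $\frac1n\sum_i\widehat Y_i\widehat Y_i^\top=I_d$, which gives $\|\widehat{\mathbf Y}-\mathbf Y\|_n=\|R\|_{Frob}$.

Choose orthonormal bases $(u_i)$ and $(w_j)$ with $\Sigma u_i=\mu_iu_i$ and $\widehat\Sigma w_j=\nu_jw_j$. Then

$$u_i^\top Rw_j=\Big(1-\sqrt{\nu_j/\mu_i}\Big)u_i^\top w_j,\qquad u_i^\top(I_d-\Sigma^{-1}\widehat\Sigma)w_j=\big(1-\nu_j/\mu_i\big)u_i^\top w_j .$$

Use $|1-\sqrt r|\le|1-r|$ and sum the squares over $i$ and $j$. ∎

### A.4 Proof of Theorem 3.3

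We apply Lemma 3.1 twice. First take the single function $f(x)=\Sigma^{-1}xx^\top$, whose mean is $I_d$, with $D=d^2$, $F(x)=K^2\|x\|^2$, $b=\rho^2$ and $\eta=1/n$. With probability at least $1-3/n$,

$$\Delta\le4\rho^2\sqrt{\frac{\log(nd)}n}+30\rho^2d\left(\frac{2\log(nd)}n\right)^{3/4}\le5\rho^2\sqrt{\frac{\log n}n}\le\frac12 . \tag{7}$$

Here $n_0(d,\rho)\ge3$ is chosen so that the last two inequalities hold for all $n\ge n_0$.

Next take $f_k(x)=\widetilde h_k(\Sigma^{-1/2}x)$, with $D=d$, $F(x)=B(1+K\|x\|)$, $b=B(1+\rho)$ and $\eta=\delta$, so that $s=n^{-1}\log(nLd\,\delta^{-1})$. With probability at least $1-\frac1n-2\delta$, for all $k$,

$$\big\|\overline{\widetilde h_k(\mathbf Y)}-\beta(h_k)\big\|\le2\operatorname{sd}\big(\widetilde h_k(\mathbf Y)\big)\sqrt s+(C_2-M)s^{3/4}. \tag{8}$$

The rest is deterministic. Assume (7) and (8), fix $k$, and omit the argument $h_k$. Condition (iv) with Lemma 3.2, and condition (iii) with $\|\widehat{\mathbf Y}\|_n=\sqrt d$, give

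$$\big\|\widetilde h_k(\widehat{\mathbf Y})-\widetilde h_k(\mathbf Y)\big\|_n\le M\Delta,\qquad\big\|\widetilde h_k(\widehat{\mathbf Y})\big\|_n\le2B\sqrt d .$$

By (2), replacing $\mathbf Y$ with $\widehat{\mathbf Y}$ therefore moves the mean and the standard deviation in (8) by at most $M\Delta$ each. Also by (2), both $\|\widehat\beta\|$ and $\widehat\sigma$ are at most $2B\sqrt d$. Hence

$$\begin{aligned}\|\widehat\beta-\beta\|&\le M\Delta+2(\widehat\sigma+M\Delta)\sqrt s+(C_2-M)s^{3/4}\\&\le3M\Delta+2\widehat\sigma\sqrt s+C_2s^{3/4}\\&\le3M\Delta+4B\sqrt{\frac{d\log n}n}+2\widehat\sigma\sqrt{\frac{\log(Ld\,\delta^{-1})}n}+C_2s^{3/4},\end{aligned}$$

where the second line uses $\sqrt s\le1+s^{3/4}$ and $2\Delta\le1$. With (7) and the definition of $C_1$, we obtain

$$\|\widehat\beta-\beta\|+4B\sqrt d\,\Delta\le\varepsilon_k . \tag{9}$$

Since $\beta\in\mathcal J$ by Proposition 2.1, the first bound follows.

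For the second, note that $\widehat\gamma=\Sigma^{-1/2}\widehat\beta+R\widehat\gamma$ and $\|R\|\le\Delta\le\frac12$. Thus $\|\widehat\gamma\|\le2K\|\widehat\beta\|\le4KB\sqrt d$, and (9) gives

$$\|\widehat\gamma-\Sigma^{-1/2}\beta\|\le K\|\widehat\beta-\beta\|+\Delta\|\widehat\gamma\|\le K\varepsilon_k .$$

As $\Sigma^{-1/2}\beta\in\mathcal I$, the theorem is proved. ∎

## B Additional result: exact whitening

The original proof passes through a bound for known $\Sigma$ [Blanchard et al., 2006, Theorem 3.1], which has no $\sqrt{\log(n)/n}$ term. Appendix A bypasses that bound. For completeness we derive it too, by the classical Chernoff method.

**Proposition B.1** *Assume (1), (ii), (iii) and $\mathbb E\,e^{\lambda_0\|X\|}\le a_0$ for some $\lambda_0>0$. Let $0<\delta<\frac14$ and $s=n^{-1}\log(Ld\,\delta^{-1})$. There is $C=C(d,\lambda_0,a_0,B,K)$ such that, with probability at least $1-3\delta$, for all $k$,*

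$$\big\|\overline{\widetilde h_k(\mathbf Y)}-\beta(h_k)\big\|\le2\operatorname{sd}\big(\widetilde h_k(\mathbf Y)\big)\sqrt s+C(s^{3/4}+s).$$

Both inequalities of the cited theorem follow, because $\beta(h_k)\in\mathcal J$, $\|\Sigma^{-1/2}\|\le K$ and $s^{3/4}+s\le2(1+\log d)\log(L\delta^{-1})\,n^{-3/4}$.

**Proof.** Since $\|\widetilde h_k(Y)\|\le B(1+K\|X\|)$, there is $c=c(\lambda_0,a_0,B,K)$ such that every coordinate $\xi$ of $(\widetilde h_k(Y)-\beta(h_k))/c$ satisfies $\mathbb E[\xi^4e^{|\xi|}]\le1$. In particular $\sigma^2:=\mathbb E\xi^2\le1$.

We have $e^x\le1+x+x^2+x^4e^{|x|}$, as one sees by treating $x\le1$ and $x>1$ separately. Hence $\mathbb E\,e^{\pm\lambda\xi}\le e^{\lambda^2\sigma^2+\lambda^4}$ for any fixed $\lambda\in(0,1]$. With probability at least $1-2e^{-ns}$, therefore,

$$|\overline{\boldsymbol\xi}|\le s/\lambda+\lambda\sigma^2+\lambda^3 .$$

If $s>1$, take $\lambda=1$ to get $|\overline{\boldsymbol\xi}|\le3s$. If $s\le1$, take $\lambda=\sqrt s/(\sigma+s^{1/4})$ to get $|\overline{\boldsymbol\xi}|\le2\sigma\sqrt s+2s^{3/4}\le4\sqrt s$.

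In the latter case we also use $\mathbb E\,e^{-t\xi^2}\le e^{-t\sigma^2+t^2/2}$, which follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$. With $t=\sqrt{2s}$, it gives $\sigma^2\le\|\boldsymbol\xi\|_n^2+\sqrt{2s}$ with probability at least $1-e^{-ns}$. By (2), $\sigma\le\operatorname{sd}(\boldsymbol\xi)+6s^{1/4}$, and so $|\overline{\boldsymbol\xi}|\le2\operatorname{sd}(\boldsymbol\xi)\sqrt s+14s^{3/4}$.

Take the union bound over the $Ld$ coordinates, and then Euclidean norms. The claim follows with $C=14c\sqrt d$. ∎
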